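\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Ca}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\newcommand{\avint}{\mathop{\rlap{$\,-$}}\!\int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title[Optimal ReLU bump functions in every dimension]{Optimal ReLU bump functions in every dimension\\ {\small Uniqueness, an explicit formula and the high-dimensional limit}}
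\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the infinitely wide ReLU network with one hidden layer and least weight decay which equals $1$ at the origin and vanishes outside the unit ball of $\R^d$. Wojtowytsch showed that there is exactly one radially symmetric minimizer if $d$ is odd. We prove that there is exactly one minimizer, with no assumption on symmetry or parity, and express it through an ellipsoid in $\R^{d+1}$. Its radial profile is convex, has a limit on the scale $d^{-1/2}$ and decays like $(1-r^2)^{d/2}$ up to powers of $d$.

We also solve the problem in which the value $1$ is prescribed on a ball of radius $\eps$. We find the exact exponential growth rate of its cost, and show that the inequality $f\geq 1$ on that ball leads to a smaller, but still exponential, cost.
\end{abstract}

\maketitle

\section{Introduction}

A wide neural network can fit its training data in many ways, and a regularizer decides what it does where no data are available. For weight decay and one hidden layer of ReLU neurons, this decision is a convex variational problem for the Barron semi-norm $[\cdot]_\B$. The semi-norm is not strictly convex, and exact solutions are scarce in dimension $d>1$.

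This article concerns the model problem of Wojtowytsch \cite{woj}: minimize $[f]_\B$ subject to $f(0)=1$ and $f(x)=0$ for $|x|\geq 1$. The main theorem of \cite{woj} states that for odd $d$ there is a unique {\em radial} minimizer $f_d^*$. Its profile is decreasing, linear near the origin and of class $C^{(d-1)/2}$, and its semi-norm grows linearly in $d$. We strengthen this theorem in the following ways.

\begin{enumerate}
\item {\bf Uniqueness.} There are no other minimizers. This answers the first open problem in \cite[Section 7]{woj}.

\item {\bf Even dimensions.} We solve the problem for all $d\geq 2$. For even $d$ it is not governed by polynomial approximation, and the optimal network uses a continuum of biases, belonging to hyperplanes which miss the unit ball.

\item {\bf An explicit formula.} There is an ellipsoid in $\R^{d+1}$ such that the slope of $f_d^*$ at radius $r$ is proportional to the fraction of the sphere of radius $r$ inside the ellipsoid. In particular, the radial profile is convex.

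\item {\bf The high-dimensional limit.} The profiles $f_d^*(t/\sqrt d)$ converge to an explicit limit, and the Lipschitz constant divided by $\sqrt d$ converges to a positive number. This gives a rigorous form to a conjecture in \cite[Figure 1]{ppw}.

\item {\bf Decay.} For all $r\in(0,1)$ we have $f_d^*(r)^{1/d}\to\sqrt{1-r^2}$. Exponential decay was conjectured in \cite{woj} and proved there for $r$ above a fixed threshold.

\item {\bf The curse of dimensionality.} Imposing $f\equiv 1$ on a ball of fixed radius $\eps$ costs $\big(\frac{1+\eps}{1-\eps}\big)^{d/2}$, and imposing $f\geq 1$ costs $(1-\eps^2)^{-d/2}$, both up to powers of $d$. It was asked in \cite{woj} whether the second cost is exponential.
\end{enumerate}

Our main tool is the Cauchy transform of the weight distribution in the bias variable. For a compactly supported network, it continues analytically to the complement of an interval and has a zero of high order at infinity. For a minimizer, duality restricts its singularities so much that this information determines it, one direction at a time.

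Section \ref{sec barron} introduces the semi-norm and the Cauchy transform. The results are stated in Section \ref{sec results} and proved in Section \ref{sec proofs}. Section \ref{sec applications} contains applications and Section \ref{sec conclusion} open problems. The lemmas are proved in Appendix \ref{app postponed}, and a representation result which is known in a different form in Appendix \ref{app known}.

\subsection{Previous work}

Function spaces for shallow networks with controlled weights go back to \cite{barron,bach}; see also \cite{ew}. Their description by the Radon transform is due to \cite{ongie,parhi}. Minimum norm interpolants of one-dimensional data are characterized in \cite{hanin}. Closest to this article are \cite{woj}, from which we take the idea of certifying optimality by an equi-oscillating approximation error, and \cite{ppw}, where $f_d^*$ serves as a benchmark for training algorithms.

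Several other ingredients are classical. The vanishing moments which we exploit are a form of Helgason's moment conditions \cite{helgason}. The identity behind our explicit formula is familiar from the interpretation of B-splines as projections of simplices and from its extension to Dirichlet distributions \cite{cs,kmr}. On polynomial approximation of $|x|$ we use results of Bernstein \cite{bernstein}, Varga and Carpenter \cite{vc} and Lubinsky \cite{lubinsky}. For fixed $\eps>0$, the asymptotic error of this approximation on $\{\eps\leq|x|\leq1\}$ is also due to Bernstein, see \cite{npvy}. Together with \cite{woj}, it already gives the first rate in item (6); our estimate is in addition uniform in $\eps$.

\subsection{Notation}

Throughout, $d\geq 2$ and
\[
n=\lfloor d/2\rfloor,\qquad \kappa=\frac{d+1}2-n=\begin{cases}1&d\text{ odd}\\ 1/2&d\text{ even,}\end{cases}\qquad w(b)=(1-b^2)_+^\kappa .
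\]
The letters $c,C$ denote positive absolute constants, and $X\asymp Y$ means $cY\leq X\leq CY$. A factor $d^{O(1)}$ lies between $d^{-C}$ and $d^C$. We identify a radial function with its profile. Measures are real and finite, $\|\mu\|$ is the total variation norm, and $\hat f(\xi)=\int f(x)e^{-i\xi^Tx}\d x$. The Cauchy transform of a measure $\lambda$ on $\R$ is $\Ca\lambda(z)=\int (z-b)^{-1}\d\lambda_b$. The power $(1-z^2)^\kappa$ is the principal one.

On spheres, $\mathrm d\nu$, $\mathrm d\eta$ and $\mathrm d\omega$ are the uniform probability measures, and we write $\avint$ for averages. For a positive definite $k\times k$ matrix $B$, the substitution $y=Bx$ in $\int_{|y|<1}\chi(y/|y|)\d y$ gives
\begin{equation}\label{eq substitution}
\avint_{S^{k-1}}\chi(\eta)\d\eta=\det B\,\avint_{S^{k-1}}\chi\left(\frac{B\omega}{|B\omega|}\right)|B\omega|^{-k}\d\omega .
\end{equation}

\section{Weight decay and Barron spaces}\label{sec barron}

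Let $\sigma(t)=t_+$. A measure $\mu$ on $S^{d-1}\times\R$ {\em represents} $f$ if
\[
f(x)=f(0)+\int\big[\sigma(\nu^Tx-b)-\sigma(-b)\big]\d\mu_{(\nu,b)}\qquad\forall\ x\in\R^d,
\]
and $[f]_\B$ is the infimum of $\|\mu\|$ over such measures. By the homogeneity of $\sigma$, this is the weight decay semi-norm of \cite[Section 2]{woj}, in the same normalization. It does not increase when $f$ is restricted to a linear subspace. We call $\mu$ {\em even} if it is invariant under $(\nu,b)\mapsto(-\nu,-b)$. In that case the representation reads
\begin{equation}\label{eq even}
f(x)=f(0)+\frac12\int\big(|\nu^Tx-b|-|b|\big)\d\mu_{(\nu,b)} .
\end{equation}
The next statement recasts the Radon transform description of \cite{ongie}.

\begin{proposition}\label{prop cauchy}
Let $f\in C_c(\R^d)$.
\begin{enumerate}
\item If $[f]_\B<\infty$, then exactly one even measure $\mu^f$ represents $f$, and $[f]_\B=\|\mu^f\|$. For $\varphi\in C(S^{d-1};\R)$, the measure $\mu_\varphi(U)=\int_{S^{d-1}\times U}\varphi(\nu)\d\mu^f$ on $\R$ satisfies
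\begin{align}
\hat\mu_\varphi(\xi)&=-k_d\,\xi^{d+1}\avint_{S^{d-1}}\varphi(\nu)\hat f(\xi\nu)\d\nu,&&\xi\geq0,\label{eq fourier}\\
\Ca\mu_\varphi(z)&=k_d\,(d+1)!\;i^{d-1}\int_{\R^d}\avint_{S^{d-1}}\frac{f(x)\varphi(\nu)}{(z-\nu^Tx)^{d+2}}\d\nu\d x,&&\im z>0,\label{eq cauchy}
\end{align}
where $k_d=\pi|S^{d-1}|/(2\pi)^d$.
\item Suppose that $f$ is radial and that, for $\varphi\equiv1$, the right hand side of \eqref{eq cauchy} is the Cauchy transform of an even measure $\lambda$ on $\R$. Then $[f]_\B<\infty$ and $\mu^f=\mathrm d\nu\otimes\lambda$.
\end{enumerate}
\end{proposition}

For $\varphi\equiv1$ we write $\bar\mu=\mu_\varphi$. This is an even measure, and $\mathrm d\nu\otimes\bar\mu$ represents the radial average $\bar f$ of $f$. Since $\nu_1$ has a density proportional to $(1-s^2)^{(d-3)/2}$, differentiation of \eqref{eq even} gives
\begin{equation}\label{eq slope}
\bar f'(r)=\frac{\alpha_d}2\int_\R\left(1-\frac{b^2}{r^2}\right)_+^{\frac{d-1}2}\d\bar\mu_b,\qquad \alpha_d=\avint_{S^{d-1}}|\nu_1|\d\nu\leq d^{-1/2}.
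\end{equation}

\section{Statements of Main Results}\label{sec results}

For $\eps\in[0,1)$, set
\[
\F_\eps=\big\{f\in C(\R^d): f(x)=1\text{ if }|x|\leq\eps,\ f(x)=0\text{ if }|x|\geq1\big\},\qquad N_{d,\eps}=\inf_{f\in\F_\eps}[f]_\B .
\]
By restriction, $N_{d,\eps}$ is non-decreasing in $d$. The minimizers are described by the following one-dimensional problem. Define
\[
h(b)=\begin{cases}|b|\,(1-|b|)&d\text{ odd}\\ \frac2\pi\,|b|\arccos|b|&d\text{ even}\end{cases}\quad\text{for }|b|\leq1,\qquad h(b)=0\quad\text{for }|b|\geq1,
\]
and
\[
V=\mathrm{span}\{1,\,w,\,b^2w,\dots,b^{2n-2}w\},\qquad E_{d,\eps}=\min_{v\in V}\|h-v\|_{L^\infty(\eps,1)} .
\]
By Lemma \ref{lem alternation}, the optimal error is extremal at exactly $n+2$ points $\eps=s_0<s_1<\dots<s_{n+1}=1$. For odd $d$, this is the approximation of $|b|$ by polynomials of degree $d-1$. We drop the index $\eps$ when $\eps=0$.

\begin{theorem}\label{thm main}
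For every $d\geq2$, the Barron semi-norm has exactly one minimizer $f_d^*$ in $\F_0$. It is given by
\begin{equation}\label{eq formula}
f_d^*(x)=\frac{\avint_{S^d}\big(\rho(\eta)-|x|\big)_+\d\eta}{\avint_{S^d}\rho(\eta)\d\eta},\qquad \rho(\eta)=\left(\sum_{i=1}^{d+1}\frac{\eta_i^2}{s_{\lceil i/2\rceil}^2}\right)^{-1/2},
\end{equation}
where $\rho$ is the radial function of the ellipsoid in $\R^{d+1}$ with semi-axes $s_1,s_1,s_2,s_2,\dots$. Moreover:
\begin{enumerate}
\item The radial profile is convex and strictly decreasing on $[0,1]$. It is linear on $[0,s_1]$ and strictly convex on $[s_1,1]$.
\item $f_d^*\in C^{n,\kappa}_{loc}(\R^d\setminus\{0\})$.
\item The biases of its even representing measure fill the set $\{0,\pm s_1,\dots,\pm s_n,\pm1\}$ if $d$ is odd, and $\{0,\pm s_1,\dots,\pm s_n\}\cup\{|b|\geq1\}$ if $d$ is even.
\item $[f_d^*]_\B=2/E_d$ and $\lim_{d\to\infty}[f_d^*]_\B/d=2/\beta\approx7.14$, where $\beta$ is the Bernstein constant.
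\end{enumerate}
\end{theorem}

Here $\beta=\lim_{k\to\infty}k\min_{\deg p\leq k}\big\||x|-p\big\|_{L^\infty(-1,1)}=0.28016\ldots$, see \cite{bernstein,vc}.

\begin{remark}
The arXiv version of \cite{woj} gives $1/\beta$ for the limit in (4). The factor $2$ is lost in the proof of its Lemma 4.3, where the error for degree $2n$ is taken to be asymptotic to $\beta/n$ instead of $\beta/(2n)$.
\end{remark}

To describe the limit $d\to\infty$, we use \cite[Theorem 1.1]{lubinsky}: {\em Among entire functions $H$ of exponential type at most $1$, the quantity $\sup_{x\in\R}\big||x|-H(x)\big|$ has the minimum $\beta$, which is attained by exactly one function $H^*$.} Let $x_1<x_2<\dots$ be the positive solutions of $|x-H^*(x)|=\beta$. We will see that $x_j\asymp j$. For independent standard Gaussians $G_i$, set
\[
W=\left(\sum_{j=1}^\infty\frac{G_{2j-1}^2+G_{2j}^2}{x_j^2}\right)^{-1/2}.
\]

\begin{theorem}\label{thm limit}
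\begin{enumerate}
\item We have $0<\E W<\infty$, and as $d\to\infty$,
\[
f_d^*\left(\frac t{\sqrt d}\right)\to F(t):=\frac{\E(W-t)_+}{\E W}\quad\text{uniformly in }t\geq0,\qquad \frac{[f_d^*]_{Lip}}{\sqrt d}\to\frac1{\E W}.
\]
\item For all $d\geq2$ and $|x|\leq1$,
\[
d^{-C}\,(1-|x|^2)^{n+1}\leq f_d^*(x)\leq d^{C}\,(1-|x|^2)^{n+1}.
\]
In particular, $f_d^*(r)^{1/d}\to\sqrt{1-r^2}$ for $r\in[0,1]$, and $\big(\avint_{B_1(0)}f_d^*\d x\big)^{1/d}\to\frac12$.
\end{enumerate}
\end{theorem}

Our last result concerns bumps with a plateau. It sharpens \cite[Theorem 3.2]{woj}, which gives radial uniqueness for odd $d$ and a lower bound of exponential order $(1-\eps^2)^{-d/2}$.

\begin{theorem}\label{thm plateau}
Let $\eps\in[0,1)$ and $d\geq2$.
\begin{enumerate}
\item The Barron semi-norm has exactly one minimizer in $\F_\eps$, and $N_{d,\eps}=2/E_{d,\eps}$. Let $A$ be the diagonal matrix of size $d+3$ which contains each of $s_0,\dots,s_n$ twice and the entry $1$ exactly $2\kappa$ times. Then the minimizer is
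\begin{equation}\label{eq plateau}
f_{d,\eps}^*(x)=\frac{\avint_{S^{d+2}}1_{\{|A\omega|>|x|\}}\,|A\omega|^{-d}\d\omega}{\avint_{S^{d+2}}|A\omega|^{-d}\d\omega}.
\end{equation}
\item If $d\geq3$, then
\[
c\,d\sqrt{1+\eps d}\,\left(\frac{1+\eps}{1-\eps}\right)^{\frac d2}\leq N_{d,\eps}\leq C\,d\sqrt{1+\eps d}\,\left(\frac{1+\eps}{1-\eps}\right)^{\frac d2+1}.
\]
\item Let $N^+_{d,\eps}$ be the infimum of $[f]_\B$ subject to $f(x)\geq1$ for $|x|\leq\eps$ and $f(x)=0$ for $|x|\geq1$. If $d\geq3$, then
\[
\pi\eps^2(d-1)^{3/2}\,(1-\eps^2)^{-\frac{d-1}2}\leq N^+_{d,\eps}\leq d^C(1-\eps^2)^{-\frac d2-1}.
\]
\end{enumerate}
\end{theorem}

\section{Proofs of the Main Results}\label{sec proofs}

We need four lemmas, whose proofs are in Appendix \ref{app postponed}. The first describes the approximation problem, and the second connects it to compactly supported networks.

\begin{lemma}\label{lem alternation}
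For every $v\in V$, the derivative of $h-v$ has at most $n$ zeros in $(0,1)$. The best approximation $v^*\in V$ of $h$ on $[\eps,1]$ is unique, and $E_{d,\eps}>0$. There are points $\eps=s_0<\dots<s_{n+1}=1$ at which $\psi=h-v^*$ takes the values $\pm E_{d,\eps}$ with alternating signs, and $\psi$ is strictly monotone on each $[s_j,s_{j+1}]$.
\end{lemma}

Note that $\psi$ is an even function on $\R$ which is constant on $\{|b|\geq1\}$.

\begin{lemma}\label{lem moments}
Assume that $[f]_\B<\infty$ and $f(x)=0$ for $|x|\geq1$. Then
\begin{equation}\label{eq commute}
(1-z^2)^\kappa\,\Ca\mu_\varphi(z)=\Ca(w\mu_\varphi)(z)\qquad\forall\ \varphi\in C(S^{d-1};\R),\ z\notin\R .
\end{equation}
Furthermore, $\int v\d\bar\mu=0$ for all $v\in V$, and $\int h\d\bar\mu=2f(0)$.
\end{lemma}

The other two lemmas are needed only for Theorem \ref{thm limit}. The proof of the next one uses Theorem \ref{thm main}.

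\begin{lemma}\label{lem nodes}
Let $\eps=0$ and $\theta_j=\arcsin s_j$.
\begin{enumerate}
\item For $1\leq j\leq n+1$ we have $\theta_j-\theta_{j-1}\geq c/d$ and $\frac{(j-2)\pi}{d-1}<\theta_j<\frac{j\pi}{d-1}$. In particular, $d\,s_j\asymp j$.
\item For each fixed $j\geq1$, we have $d\,s_j\to x_j$ as $d\to\infty$.
\item For all $y,z\geq0$, we have $\prod_{j=1}^n\big(y^2+z^2\cot^2\theta_j\big)=d^{O(1)}(y+z)^{2n}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem tilting}
Let $K\neq0$ be a singular positive semi-definite matrix of size $d+1$, let $\eta$ be uniformly distributed on $S^d$, and let $D=\max_{0\leq t\leq1}\det\big((1-t)I+tK\big)^{1/2}$. Then
\[
\frac{c}{d^2D}\leq\P\big(\eta^TK\eta<1\big)\leq\frac1D .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm main} and Theorem \ref{thm plateau}(1)]
In the first three steps, $\eps\in[0,1)$ is arbitrary and $E=E_{d,\eps}$.

{\bf Step 1. Lower bound.} Let $f\in\F_\eps$ with $[f]_\B<\infty$. We first show that $\bar\mu$ vanishes on $(-\eps,\eps)$. Let $\tilde\mu$ be its image under $b\mapsto b^2$. Since $\bar f$ is constant on $[0,\eps]$, \eqref{eq slope} shows that $t_+^{(d-1)/2}*\tilde\mu=0$ on $(-\infty,\eps^2)$. Convolving once more with $t_+^{(d-1)/2}$ gives $t_+^d*\tilde\mu=0$ there. After $d+1$ differentiations, $\tilde\mu=0$ on $(-\infty,\eps^2)$, and the claim follows as $\bar\mu$ is even.

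Since $|\psi(b)|\leq E$ for $|b|\geq\eps$, Lemma \ref{lem moments} yields
\begin{equation}\label{eq duality}
2=\int\psi\d\bar\mu\leq E\,\|\bar\mu\|\leq E\,\|\mu^f\|=E\,[f]_\B .
\end{equation}
Suppose that equality holds. The $b$-marginal of $|\mu^f|$ dominates $|\bar\mu|$ and has the same mass, so the two coincide. Moreover, $|\bar\mu|$ is concentrated where $|\psi|=E$ and $|b|\geq\eps$. Thus
\begin{equation}\label{eq support}
[f]_\B=2/E\quad\Longrightarrow\quad \mathrm{supp}\,\mu^f\subseteq S^{d-1}\times\big(\{\pm s_0,\dots,\pm s_n\}\cup\{|b|\geq1\}\big).
\end{equation}

{\bf Step 2. The bound is attained.} Define
\[
Q(z)=\prod_{j=0}^n(s_j^2-z^2),\qquad \Gamma(z)=\frac{z}{(1-z^2)^\kappa\,Q(z)} .
\]
The function $\Gamma$ is odd, has only simple poles and is $O(|z|^{-d-2})$ at infinity. We claim that $\Gamma=\Ca\lambda$ for an even measure $\lambda$. For odd $d$, this is the partial fraction decomposition. The atoms of $\lambda$ are the residues at $\pm s_j$ for $0\leq j\leq n+1$, and these have the sign $(-1)^{j+1}$. For even $d$, we apply Cauchy's formula in the plane slit along $\{b\in\R:|b|\geq1\}$. We obtain atoms of sign $(-1)^{j+1}$ at $\pm s_j$ for $0\leq j\leq n$, and the integrable density
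\[
-\frac1\pi\im\Gamma(b+i0)=-\frac{|b|}{\pi\sqrt{b^2-1}\;Q(b)}\qquad\text{on }\{|b|>1\},
\]
whose sign is $(-1)^{n+2}$. In both cases $\psi\lambda=\pm E\,|\lambda|$ with one global sign.

Let $f^*$ be the right hand side of \eqref{eq plateau}. The integrals are finite, as $A$ has rank at least $d+1$. The function $|A\omega|$ takes values in $[\eps,1]$, and its level sets in $S^{d+2}$ are null sets. Hence $f^*\in\F_\eps$. To compute the right hand side of \eqref{eq cauchy}, we use Euler's integral
\[
\int_0^1\frac{t^{p-1}(1-t)^{p-1}}{\big((z-R)t+(z+R)(1-t)\big)^{2p}}\d t=\frac{\mathrm B(p,p)}{(z^2-R^2)^p},\qquad z>R>0 .
\]
For $p=\frac{d+1}2$ it states that $\avint_{B_R(0)}(z-x_1)^{-d-1}\d x=(z^2-R^2)^{-(d+1)/2}$. Differentiating in $z$, we find
\[
R^{-d}\int_{B_R(0)}(z-x_1)^{-d-2}\d x=|B_1(0)|\,z\,(z^2-R^2)^{-\frac{d+3}2}.
\]
We set $R=|A\omega|$, average over $S^{d+2}$ and apply \eqref{eq substitution} with $\chi\equiv1$ and $B=(z^2I-A^2)^{1/2}$. Thus for $f=f^*$, $\varphi\equiv1$ and real $z>1$, the right hand side of \eqref{eq cauchy} equals
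\[
\gamma\,i^{d-1}z\,\det(z^2I-A^2)^{-1/2}=\gamma\,\Gamma(z+i0)
\]
for some $\gamma>0$. Here we used that $(1-z^2)^\kappa$ has the boundary value $(-i)^{2\kappa}(z^2-1)^\kappa$ and that $2\kappa+2n+2=d+3$. By analytic continuation, the identity holds in the upper half-plane. Proposition \ref{prop cauchy}(2) gives $\mu^{f^*}=\gamma\,\mathrm d\nu\otimes\lambda$. Consequently
\[
2=\gamma\left|\int\psi\d\lambda\right|=\gamma E\,\|\lambda\|=E\,[f^*]_\B ,
\]
so $f^*$ is a minimizer and $N_{d,\eps}=2/E$. This also proves Theorem \ref{thm main}(3).

{\bf Step 3. Uniqueness.} Let $f$ be any minimizer and $\varphi\in C(S^{d-1};\R)$. By \eqref{eq support}, the measure $w\mu_\varphi$ is supported on the zeros of $Q$. By \eqref{eq commute}, the function
\[
P_\varphi(z):=Q(z)\,(1-z^2)^\kappa\,\Ca\mu_\varphi(z)=Q(z)\,\Ca(w\mu_\varphi)(z)
\]
is therefore a polynomial. As $z\to\infty$ in the upper half-plane,
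\begin{align*}
Q(z)(1-z^2)^\kappa&=(-iz)^{d+3}\big(1+O(|z|^{-2})\big),\\
(z-\nu^Tx)^{-d-2}&=z^{-d-2}\big(1+(d+2)\,\nu^Tx/z+O(|z|^{-2})\big).
\end{align*}
Inserting this into \eqref{eq cauchy}, we see that
\[
P_\varphi(z)=\avint_{S^{d-1}}(\alpha z+p^T\nu)\,\varphi(\nu)\d\nu,\qquad\text{i.e.}\qquad \Ca\mu_\varphi(z)=\Gamma(z)\avint_{S^{d-1}}\left(\alpha+\frac{p^T\nu}z\right)\varphi(\nu)\d\nu .
\]
Here $\alpha\in\R$ and $p\in\R^d$ are multiples of $\int f\d x$ and $\int xf\d x$, and {\em do not depend on $\varphi$}.

We claim that $p=0$. If $\eps=0$, then $Q$ has a double zero at the origin, where $\Ca(w\mu_\varphi)$ has at most a simple pole. Thus $P_\varphi(0)=0$ for all $\varphi$, and $p=0$.

If $\eps>0$, then $0\notin\mathrm{supp}\,\lambda$ and $\Gamma(0)=0$, so $\Gamma(z)/z=\Ca(b^{-1}\lambda)(z)$. A real measure is determined by its Cauchy transform in the upper half-plane, so $\mu^f=(\alpha+p^T\nu/b)\,\mathrm d\nu\otimes\lambda$. Since $f$ is constant near the origin, \eqref{eq even} gives
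\[
0=\nabla f(0)=-\frac12\int\nu\,\mathrm{sign}(b)\d\mu^f=-\frac p{2d}\int\frac{\d\lambda_b}{|b|}.
\]
The claim follows because
\[
\frac\pi2\int\frac{\d\lambda_b}{|b|}=\int_0^\infty\!\!\int\frac{\d\lambda_b}{y^2+b^2}\d y=\int_0^\infty\frac{i\,\Gamma(iy)}y\d y=-\int_0^\infty\frac{\d y}{(1+y^2)^\kappa Q(iy)}<0 .
\]

In both cases $\mu^f=\alpha\,\mathrm d\nu\otimes\lambda$, so $f-1=\frac\alpha\gamma(f^*-1)$. Evaluating on the unit sphere shows that $\alpha=\gamma$ and $f=f^*$.

{\bf Step 4. The shape of the minimizer.} From now on $\eps=0$, so the first two diagonal entries of $A$ vanish. Dropping two coordinates maps the uniform distribution on $S^{d+2}$ to the uniform distribution on the unit ball of $\R^{d+1}$. Hence $A\omega$ is uniformly distributed in the ellipsoid $\mathcal E\subset\R^{d+1}$ with radial function $\rho$. In polar coordinates,
\[
\int_{\mathcal E\cap\{|y|>r\}}|y|^{-d}\d y=|S^d|\avint_{S^d}\big(\rho(\eta)-r\big)_+\d\eta ,
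\]
which turns \eqref{eq plateau} into \eqref{eq formula}. Regarding $\rho$ as a random variable on $S^d$, we obtain
\begin{equation}\label{eq tail}
-(f_d^*)'(r)=\frac{\P(\rho>r)}{\E\rho},\qquad [f_d^*]_{Lip}=\frac1{\E\rho}.
\end{equation}
Since $\rho$ is continuous with range $[s_1,1]$, assertion (1) follows.

By \eqref{eq slope}, on $(0,1)$ the derivative $(f_d^*)'$ is a linear combination of the functions $(1-s_j^2/r^2)_+^{n-1+\kappa}$ for $0\leq j\leq n$. So the profile lies in $C^{n,\kappa}_{loc}(0,1)$, and on $(s_n,1)$ it agrees with a function which is analytic across $r=1$. The inequality $\rho(\eta)>r$ forces $\eta_1,\dots,\eta_{2n}$ to be $O(\sqrt{1-r})$, so $\P(\rho>r)=O((1-r)^n)$ as $r\nearrow1$. Thus the analytic function has a zero of order at least $n+1$ at $r=1$. This proves (2).

{\bf Step 5. Growth of the semi-norm.} For odd $d$, $E_d$ is the error of best approximation of $|b|$ on $[-1,1]$ by polynomials of degree $d-1$. Hence $N_d/d=2/(dE_d)\to2/\beta$ along odd $d$. As $N_d$ is non-decreasing, the same holds along all $d$.
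\end{proof}

\begin{example}
Let $d=2$. Since $h\geq0$ and $h(0)=h(1)=0$, the error $h-\frac12\max h$ alternates at three points, so the best approximation is a constant. Let $\vartheta\approx0.8603$ solve $\vartheta\tan\vartheta=1$. Then $s_1=\cos\vartheta$ and $N_2=2\pi/(\vartheta\cos\vartheta)\approx11.2$. The ellipsoid has semi-axes $s_1,s_1,1$, and \eqref{eq tail} becomes
\[
-(f_2^*)'(r)=\frac1{\vartheta^2}\left(1-\frac{\sqrt{(r^2-\cos^2\vartheta)_+}}{r\sin\vartheta}\right),\qquad 0<r<1 .
\]
For $d=3$, the semi-axes are $\frac12,\frac12,1,1$ and $\rho^{-2}$ is uniformly distributed in $[1,4]$. We obtain $N_3=16$ and $-(f_3^*)'(r)=\frac12\min\{3,r^{-2}-1\}$ on $(0,1)$, which is the function in \cite[Example 4.4]{woj}.
\end{example}

\begin{proof}[Proof of Theorem \ref{thm limit}]
{\bf Step 1. The limit profile.} Realize $\eta$ as the normalization of $(G_1,\dots,G_{d+1})$ and set $W_d=\sqrt d\,\rho(\eta)$. Then
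\[
W_d^2=\frac{\frac1d\sum_{i=1}^{d+1}G_i^2}{\sum_{i=1}^{d+1}G_i^2/(d\,s_{\lceil i/2\rceil})^2}.
\]
The numerator tends to $1$ almost surely. By Lemma \ref{lem nodes}, the $i$-th term of the denominator tends to $G_i^2/x_{\lceil i/2\rceil}^2$ and is bounded by $CG_i^2/i^2$, which is almost surely summable. Hence $W_d\to W\in(0,\infty)$ almost surely. Keeping only four terms in the denominator, we find for $d\geq3$ that
\[
\E W_d^2\leq\frac{(d\,s_2)^2}d\left(1+(d-3)\,\E\frac1{G_1^2+\dots+G_4^2}\right)\leq C .
\]
Thus $\E|W_d-W|\to0$. Since $f_d^*(t/\sqrt d)=\E(W_d-t)_+/\E W_d$ and $[f_d^*]_{Lip}=\sqrt d/\E W_d$, assertion (1) follows.

{\bf Step 2. Decay.} Fix $r\in(0,1)$. We have $\rho(\eta)>r$ if and only if $\eta^TK\eta<1$, where $K$ is diagonal with entries $\frac{r^2}{1-r^2}\cot^2\theta_{\lceil i/2\rceil}$. The last $2\kappa$ entries vanish. By Lemma \ref{lem nodes}(3),
\[
\det\big((1-t)I+tK\big)^{1/2}=d^{O(1)}(1-t)^\kappa\left(\sqrt{1-t}+\frac{r\sqrt t}{\sqrt{1-r^2}}\right)^{2n}.
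\]
By the Cauchy--Schwarz inequality, the bracket is at most $(1-r^2)^{-1/2}$. For $t=(1-\frac1d)r^2$ it is at least $(1-\frac1d)^{1/2}(1-r^2)^{-1/2}$, and $1-t\geq\frac1d$. Hence $D=d^{O(1)}(1-r^2)^{-n}$ in Lemma \ref{lem tilting}, and
\[
\P(\rho>r)=d^{O(1)}(1-r^2)^n .
\]
We have $c/d\leq s_1\leq\E\rho\leq1$ and
\[
\frac{(1-r^2)^{n+1}}{2n+2}\leq\int_r^1(1-s^2)^n\d s\leq(1-r^2)^{n+1}.
\]
Integrating \eqref{eq tail} therefore gives the two-sided bound. The mean of $f_d^*$ over the unit ball is then $d^{O(1)}\mathrm B(\frac d2,n+2)=d^{O(1)}2^{-d}$ by Stirling's formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm plateau}(2) and (3)]
The upper bound in (3) follows from Theorems \ref{thm main} and \ref{thm limit} by testing with $f_d^*/f_d^*(\eps)$. Both $N_{d,\eps}$ and $N^+_{d,\eps}$ are non-decreasing in $d$. It therefore suffices to show for odd $d=2n+1\geq3$ that
\begin{equation}\label{eq odd}
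E_{d,\eps}\asymp\frac{q^{n+1}}{d\sqrt{1+\eps d}}\quad\text{with }q=\frac{1-\eps}{1+\eps},\qquad N^+_{d,\eps}\geq\frac{\pi\eps^2d^{3/2}}{(1-\eps^2)^{d/2}} .
\end{equation}

{\bf Step 1. The equality constraint.} The substitution $b=\frac{1+\eps}2|1-qe^{i\theta}|$ maps $[0,\pi]$ onto $[\eps,1]$ and turns $V$ into the cosine polynomials of degree at most $n$. For $k\geq1$, write the $k$-th Fourier coefficient of $|1-qe^{i\theta}|$ as $-a_k$. Contracting the unit circle onto $[0,q]$ gives
\[
a_k=-\frac1{2\pi i}\oint\sqrt{(1-q\zeta)(1-q/\zeta)}\,\zeta^{k-1}\d\zeta=\frac{q^k}\pi\int_0^1\sqrt{(1-t)(1-q^2t)}\;t^{k-3/2}\d t .
\]
Since $1-q^2t\asymp(1-t)+\eps$, it follows that $a_k\asymp q^kk^{-2}\sqrt{1+\eps k}$. Let $J=\lfloor\min\{n+1,1/\eps\}\rfloor\asymp d/(1+\eps d)$. Truncation of the Fourier series yields
\[
E_{d,\eps}\leq2\sum_{k>n}a_k\leq Ca_{n+1}\sum_{l\geq0}q^l\left(1+\frac l{n+1}\right)^{-3/2}\leq CJa_{n+1}.
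\]
For the converse, we use the classical device of testing the error against a shifted Fej\'er kernel, namely $\sum_{|l|<J}(1-|l|/J)\,e^{i(n+J+l)\theta}$. Its modulus has mean $1$ and all its frequencies exceed $n$, so
\[
E_{d,\eps}\geq\frac J2\,\min\{a_k:n+1\leq k\leq n+2J-1\}\geq cJa_{n+1}.
\]
Here we used that $q^{2J-2}\geq c$, since $J=1$ for $\eps>\frac12$ and $q\geq e^{-3\eps}$ for $\eps\leq\frac12$. This proves the first part of \eqref{eq odd}.

{\bf Step 2. The inequality constraint.} We may assume that $\eps>0$. Let $f$ be admissible with $[f]_\B<\infty$, and let $r\in(0,1)$. The function $(r^2-b^2)_+^n$ and all elements of $V$ are even and constant on $\{|b|\geq1\}$. By \eqref{eq slope} and Lemma \ref{lem moments},
\[
|\bar f'(r)|\leq\frac{\alpha_d\,[f]_\B}{2r^{2n}}\,\delta,\qquad \delta=\min_{v\in V}\big\|(r^2-b^2)_+^n-v\big\|_{L^\infty(0,1)} .
\]
Substitute $b=\sin\frac\theta2$, $r=\sin\frac\vartheta2$ with $\vartheta\in(0,\pi)$, and $\zeta=e^{i\theta}$. The $k$-th Fourier coefficient of $(r^2-b^2)^n_+$ is
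\[
\frac1{2\pi i}\int_{e^{-i\vartheta}}^{e^{i\vartheta}}\left(\frac{(\zeta-e^{i\vartheta})(\zeta-e^{-i\vartheta})}4\right)^n\zeta^{k-n-1}\d\zeta .
\]
For $k>n$ the integrand is a polynomial, so we may integrate along the chord. The chord has length $4r\sqrt{1-r^2}$, and on it
\[
(\zeta-e^{i\vartheta})(\zeta-e^{-i\vartheta})=1-|\zeta|^2\leq4r^2(1-r^2),\qquad \sum_{k>n}|\zeta|^{k-n-1}\leq\frac2{1-|\zeta|^2}.
\]
Truncating the Fourier series, we get $\delta\leq\frac2\pi\big(r^2(1-r^2)\big)^{n-1/2}$. Hence
\[
1\leq\bar f(\eps)\leq\frac{\alpha_d\,[f]_\B}\pi\int_\eps^1\frac{(1-r^2)^{\frac d2-1}}r\d r\leq\frac{(1-\eps^2)^{d/2}}{\pi\eps^2d^{3/2}}\,[f]_\B .\qedhere
\]
\end{proof}

\section{Applications}\label{sec applications}

\subsection{Learning the symmetry}

Consider a sub-Gaussian data distribution whose support is $\{0\}\cup\{|x|\geq1\}$, with label $1$ at the origin and $0$ elsewhere. Let $f_k$ minimize the empirical squared loss on $k$ independent samples among networks of width $m_k$, with weight decay parameter $\lambda_k$. Assume that
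\[
\lambda_k+\frac1{\lambda_km_k}+\frac{\log k}{\lambda_k\sqrt k}\to0 .
\]
By \cite[Theorem 2.1]{ppw}, almost surely every subsequence of $(f_k)$ has a further subsequence which converges locally uniformly to a function $\hat f$ that fits the labels almost everywhere and satisfies $[\hat f]_\B\leq[f_d^*]_\B$. By continuity $\hat f\in\F_0$, so $\hat f=f_d^*$ by Theorem \ref{thm main}.

Thus {\em $f_k\to f_d^*$ locally uniformly, almost surely and in every dimension}. In \cite[Corollary 3.3]{ppw}, this was obtained for the radial averages of $f_k$ in odd dimension. The networks themselves therefore become radially symmetric, even if the data distribution is not.

\subsection{A benchmark profile}

It is observed numerically in \cite[Figure 1]{ppw} that the profiles in different dimensions nearly coincide once they are rescaled to have the same slope at the origin. Theorem \ref{thm limit} accounts for this: $f_d^*\big(t/[f_d^*]_{Lip}\big)\to F(t\,\E W)$ uniformly in $t\geq0$. In high dimension, trained networks can thus be compared to a single curve.

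\section{Conclusion and Open Problems}\label{sec conclusion}

Weight decay selects a single bump function in every dimension. It is determined by the $\lfloor d/2\rfloor$ numbers $s_1,\dots,s_n$, and its shape and asymptotics can be read off from an ellipsoid. We have not settled the following questions.

{\bf Is $f_d^*(r)$ monotone in $d$?} This is conjectured in \cite{woj}. Theorem \ref{thm limit} identifies the exponential rate, but its polynomial factors are too coarse to compare consecutive dimensions.

{\bf What are the minimizers under an inequality constraint?} The function $f_d^*/f_d^*(\eps)$ attains the optimal exponential rate in Theorem \ref{thm plateau}(3). We do not know the exact minimizer, nor whether it is unique.

{\bf What if the label $0$ is imposed only on a shell?} Our argument uses the behavior of the Cauchy transform at infinity, and thus the vanishing of $f$ on the whole exterior of the ball. The problem on $\{1\leq|x|\leq R\}$, also raised in \cite{woj}, remains open.

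\appendix

\section{Postponed proofs}\label{app postponed}

For $x>0$, set
\[
L(x)=\frac2\pi\int_0^\infty\frac{\d y}{(1+y^2)^\kappa\,(y^2+x)} .
\]
Let $b\in(0,1)$. If $\kappa=1$, partial fractions give $L(b^2)=\frac1{b(1+b)}$. If $\kappa=\frac12$, the substitution $u=y/\sqrt{1+y^2}$ gives $L(b^2)=\frac{2\arccos b}{\pi b\sqrt{1-b^2}}$. In both cases
\begin{equation}\label{eq h}
h(b)=b^2\,w(b)\,L(b^2)\qquad\forall\ b\neq0 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem alternation}]
Let $u=\alpha h-v$ with $\alpha\in\R$ and $v\in V$. Differentiating the explicit formulas for $h$ and $v$, we obtain
\[
u'(b)=b\,(1-b^2)^{\kappa-1}\big[\alpha\,(1-x)L(x)+p(x)\big],\qquad x=b^2,\quad 0<b<1,
\]
for a polynomial $p$ of degree at most $n-1$. Since $\frac{1-x}{y^2+x}=\frac{1+y^2}{y^2+x}-1$ and $n\geq1$, the $n$-th derivative of the bracket in $x$ is
\[
\alpha\,(-1)^n\,n!\;\frac2\pi\int_0^\infty\frac{(1+y^2)^{1-\kappa}}{(y^2+x)^{n+1}}\d y .
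\]
If $\alpha\neq0$, this does not vanish, so $u'$ has at most $n$ zeros in $(0,1)$ by Rolle's theorem. In particular $E_{d,\eps}>0$. If $\alpha=0$, then either $u$ is constant or $u'$ has at most $n-1$ zeros in $(0,1)$. So a non-zero element of the $(n+1)$-dimensional space $V$ has at most $n$ zeros in $[0,1]$, i.e.\ $V$ is a Haar space.

By the alternation theorem for Haar spaces \cite[Chapter 3]{dl}, the best approximation is unique, and $\psi$ attains $\pm E_{d,\eps}$ with alternating signs at $n+2$ points of $[\eps,1]$. Those in the interior are zeros of $\psi'$, of which there are at most $n$. Hence the points include $\eps$ and $1$, and $\psi'$ has no further zeros.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem moments}]
{\bf Step 1.} Let $R(z)$ be the left hand side of \eqref{eq commute} minus the right hand side. It is holomorphic off the real axis, and $R(\bar z)=\overline{R(z)}$. The formula
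\[
R(z)=\int_{[-1,1]}\frac{(1-z^2)^\kappa-(1-b^2)^\kappa}{z-b}\d\mu_\varphi+(1-z^2)^\kappa\int_{\{|b|>1\}}\frac{\d\mu_\varphi}{z-b}
\]
shows that $R$ extends holomorphically across $(-1,1)$.

On $\R\setminus[-1,1]$, the function $\Ca\mu_\varphi$ has continuous boundary values from above which lie in $i^{d-1}\R$, by \eqref{eq cauchy}. Those of $(1-z^2)^\kappa$ lie in $i^{2\kappa}\R$, and $d-1+2\kappa$ is even. So the boundary values of $R$ are real there. By Schwarz reflection, $R$ is holomorphic in $\mathbb C\setminus\{\pm1\}$.

Near $z=1$ we have $R(z)=O(1/|\im z|)$. If $R(z)=\sum_kr_k(z-1)^k$ is the Laurent series, then as $t\to0$,
\[
r_{-k-1}t^{-k-1}-r_{1-k}t^{1-k}=\frac i\pi\int_0^{2\pi}R(1+te^{i\theta})\,e^{ik\theta}\sin\theta\d\theta=O(1/t).
\]
Hence $r_{-k-1}=0$ for $k\geq1$. Furthermore $r_{-1}=\lim_{y\searrow0}iy\,R(1+iy)=0$, because $(1-z^2)^\kappa$ vanishes at $1$ and $w\mu_\varphi$ has no atom there. The same applies at $-1$, so $R$ is entire. By \eqref{eq cauchy}, the left hand side of \eqref{eq commute} is $O(|z|^{2\kappa-d-2})=O(|z|^{-2n-1})$ at infinity. The right hand side also tends to zero, and Liouville's theorem gives $R\equiv0$.

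{\bf Step 2.} Now $\Ca(w\bar\mu)(z)=O(|z|^{-2n-1})$, which means that $\int b^kw\d\bar\mu=0$ for $0\leq k\leq2n-1$. Moreover $\int1\d\bar\mu=0$ by \eqref{eq fourier} at $\xi=0$. So $\bar\mu$ annihilates $V$.

Since $\hat{\bar\mu}$ is bounded, \eqref{eq fourier} shows that the Fourier transform of $\bar f$ is integrable. We use Fourier inversion and the identities $\xi^{-2}=\int_0^\infty ye^{-\xi y}\d y$ and $\int_0^\infty e^{-\xi y}\hat{\bar\mu}(\xi)\d\xi=i\,\Ca\bar\mu(iy)$ to find
\[
f(0)=-\frac1\pi\int_0^\infty\frac{\hat{\bar\mu}(\xi)}{\xi^2}\d\xi=-\frac1\pi\int_0^\infty iy\,\Ca\bar\mu(iy)\d y .
\]
The measure $w\bar\mu$ is even and has total mass zero. By \eqref{eq commute},
\[
(1+y^2)^\kappa\,iy\,\Ca\bar\mu(iy)=\int\frac{y^2\,w(b)}{y^2+b^2}\d\bar\mu_b=-\int\frac{b^2\,w(b)}{y^2+b^2}\d\bar\mu_b .
\]
Fubini's theorem and \eqref{eq h} give $f(0)=\frac12\int h\d\bar\mu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem nodes}]
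Write $E=E_d$ and $\ell=d-1$. By Theorem \ref{thm main}(4), $dE\to\beta$, and so $E\asymp1/d$.

{\bf Step 1. Separation.} For $|\theta|\leq\frac\pi2$ we have
\[
\psi(\sin\theta)=h(\sin\theta)-v_0-T(\theta),\qquad T(\theta)=\cos^{2\kappa}\theta\;p(\sin^2\theta),
\]
with a constant $v_0$ and a polynomial $p$ of degree at most $n-1$. Thus $T$ is a trigonometric polynomial of degree at most $\ell$, and $|v_0|=|\psi(1)|=E$. Extend $h(\sin\theta)$ from $[-\frac\pi2,\frac\pi2]$ to a function $\tilde h$ on $\R$ by the rule $\tilde h(\theta+\pi)=(-1)^{2\kappa}\tilde h(\theta)$, which $T$ also obeys. Then $\tilde h$ is $1$-Lipschitz, and $|\tilde h-T|\leq2E$ on $\R$. Taylor's formula and Bernstein's inequality $\|T''\|_\infty\leq\ell\|T'\|_\infty$ give
\[
|T'(\theta)|\leq\ell\,\big|T(\theta+1/\ell)-T(\theta)\big|+\frac{\|T''\|_\infty}{2\ell}\leq1+4\ell E+\frac{\|T'\|_\infty}2 .
\]
Hence $\|T'\|_\infty\leq C$. As $\psi(\sin\theta)$ changes by $2E$ between $\theta_{j-1}$ and $\theta_j$, we obtain $\theta_j-\theta_{j-1}\geq c/d$.

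{\bf Step 2. Location.} As in the classical polynomial case, we compare $\psi$ to a Chebyshev polynomial. By Lemma \ref{lem alternation}, $\psi(\sin\theta)=\pm E\cos\Theta(\theta)$ on $[0,\frac\pi2]$ for a continuous, strictly increasing function $\Theta$ with $\Theta(\theta_j)=j\pi$. As a function of $b=\sin\theta\in[0,1]$, $\cos\ell\theta$ belongs to $V$. By Lemma \ref{lem alternation} and Rolle's theorem, each of the functions
\[
u_\pm(\theta)=\psi(\sin\theta)\pm E\cos\ell\theta
\]
has at most $n+1$ zeros in $[0,\frac\pi2]$, where an interior zero with vanishing derivative counts twice. Their product is
\[
u_+u_-=-E^2\sin(\Theta+\ell\theta)\,\sin(\Theta-\ell\theta).
\]
Suppose that both sines vanish at an interior point. Then either $\cos\Theta=\cos\ell\theta=0$ and both $u_\pm$ vanish, or $|\cos\Theta|=|\cos\ell\theta|=1$ and one of $u_\pm$ has a double zero. Consequently, the number of zeros of the first sine in $[0,\frac\pi2]$ plus the number of zeros of the second sine in $(0,\frac\pi2)$ is at most $2n+2$.

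The function $\Theta+\ell\theta$ increases from $0$ to $(n+1+\frac\ell2)\pi$. So the first sine has $2n+2$ zeros for odd $d$ and $2n+1$ zeros for even $d$. The function $\Theta-\ell\theta$ starts at $0$. For odd $d$, it ends at $\pi$ and never meets $\pi\mathbb Z$ in between. For even $d$, it ends at $\frac{3\pi}2$ and meets $\pi\mathbb Z$ at most once in between, necessarily in the value $\pi$. In both cases $0<\Theta-\ell\theta<2\pi$ on $(0,\frac\pi2]$. Evaluation at $\theta_j$ completes the proof of (1).

{\bf Step 3. Convergence.} The entire functions $H_d(z)=d\,\big(v_0+T(z/d)\big)$ have exponential type at most $1$. They satisfy $|H_d(0)|=dE\leq C$ and $|H_d'|\leq C$ on $\R$, and hence $|H_d'(z)|\leq Ce^{|\im z|}$ by the Phragm\'en--Lindel\"of principle. So they form a normal family, and all limits have type at most $1$. We have
\[
e_d(x):=d\,\psi\big(\sin(x/d)\big)=d\,h\big(\sin(x/d)\big)-H_d(x),\qquad |e_d(x)|\leq dE\qquad\text{for }|x|\leq\pi d/2,
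\]
and $d\,h(\sin(x/d))\to|x|$ locally uniformly. Thus every limit $H$ satisfies $\big||x|-H(x)\big|\leq\beta$ on $\R$, and $H=H^*$ by Lubinsky's theorem. It follows that $e_d\to e:=|x|-H^*$ locally uniformly.

By (1), every sequence of dimensions has a subsequence along which $d\,\theta_j\to\xi_j$ for all $j$, where $0=\xi_0<\xi_1<\dots$ and $\xi_j\asymp j$. The function $e$ takes the values $\pm\beta$ alternately at the points $\xi_j$ and is monotone in between. By analyticity, it is strictly monotone there. So $\xi_1,\xi_2,\dots$ are precisely the positive solutions of $|e|=\beta$, i.e.\ $\xi_j=x_j$. This proves (2).

{\bf Step 4. The product.} Let $\tau_j=\frac{(2j-1)\pi}{4n}$ for $1\leq j\leq n$. Comparing zeros and leading coefficients in $y$, we see that
\[
\prod_{j=1}^n\big(y^2+z^2\cot^2\tau_j\big)=\frac{(y+z)^{2n}+(y-z)^{2n}}2\asymp(y+z)^{2n}.
\]
Since $2n-1\leq\ell\leq2n$, assertion (1) gives $\theta_j<\tau_{j+2}$ for $j\leq n-2$ and $\theta_j>\tau_{j-2}$ for $j\geq3$. We can therefore compare the two products factor by factor in either direction, leaving at most two factors unmatched in each. All $\theta_j$ and $\tau_j$ with $1\leq j\leq n$ lie in $[\frac cd,\frac\pi2-\frac cd]$, so every factor equals $d^{O(1)}(y^2+z^2)$. This proves (3).
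\end{proof}

\begin{proof}[Proof of Lemma \ref{lem tilting}]
The argument is a spherical version of Cram\'er's exponential tilting.

{\bf Step 1.} We claim that a non-constant quadratic form on $S^d$ is strictly above its mean with probability at least $\frac1{60}$, and likewise strictly below. After diagonalization, the event has the form $\{Z>0\}$ for $Z=\sum_iq_i(G_i^2-1)$ with $\sum_iq_i=0$ and $q\neq0$. We have $\E Z=0$ and $\E Z^4\leq15\,(\E Z^2)^2$. By H\"older's inequality,
\[
\P(Z>0)\geq\frac{(\E Z_+)^2}{\E Z^2}=\frac{(\E|Z|)^2}{4\,\E Z^2}\geq\frac{(\E Z^2)^2}{4\,\E Z^4}\geq\frac1{60}.
\]

{\bf Step 2.} Let $t$ attain the maximum which defines $D$, and set $M=(1-t)I+tK$. As $K$ is singular, $t<1$. If $t=0$, then $D=1$ and $\tr K\leq d+1$, so the lemma follows from Step 1.

Let $0<t<1$. Then $\eta^TK\eta<1$ if and only if $\eta^TM\eta<1$. By \eqref{eq substitution}, $\E(\eta^TM\eta)^{-(d+1)/2}=1/D$, and Markov's inequality gives the upper bound. For the lower bound, we apply \eqref{eq substitution} with $B=M^{-1/2}$:
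\[
\P(\eta^TM\eta<1)=\frac1D\avint_{S^d}1_{\{|B\omega|>1\}}|B\omega|^{-d-1}\d\omega\geq\frac p{4D},\qquad p:=\P\left(1<|B\omega|<1+\frac1d\right).
\]

{\bf Step 3.} It remains to show that $p\geq c/d^2$. Since $t$ is a critical point, $\tr\big(M^{-1}(K-I)\big)=0$, i.e.\ $\tr B^2=d+1$. Thus $|B\omega|^2$ is a non-constant quadratic form with mean $1$, and $\|B\|\leq\sqrt{d+1}$. Let $\chi=\min\{d\,(|B\omega|-1)_+,1\}$. By Step 1 and the Poincar\'e inequality on $S^d$,
\[
\frac1{60}\left(\frac1{60}-p\right)\leq\P(\chi=0)\,\P(\chi=1)\leq\mathrm{Var}\,\chi\leq\frac1d\,\E|\nabla\chi|^2\leq d(d+1)\,p .\qedhere
\]
\end{proof}

\section{Brief proofs of known results}\label{app known}

\begin{proof}[Proof of Proposition \ref{prop cauchy}]
{\bf First claim.} Let $\mu$ represent $f$, and let $v=\int\nu\d\mu$. Since $\sigma(t)=\frac12(|t|+t)$, the function $f$ is the sum of $\frac12v^Tx$ and the right hand side of \eqref{eq even}. The latter depends only on the even part of $\mu$. As $f$ is bounded,
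\[
0=\lim_{t\to\infty}\frac{2f(tx)}t=v^Tx+\int|\nu^Tx|\d\mu\qquad\forall\ x\in\R^d .
\]
Taking the odd part in $x$ gives $v=0$. So the even part of $\mu$ represents $f$, and its norm is at most $\|\mu\|$.

Now let $\mu$ be any even measure, and let $f_\mu$ be the right hand side of \eqref{eq even}. For a Schwartz function $u$, the Fourier slice theorem gives
\[
\frac12\int|\nu^Tx-b|\,\Delta u\d x=\int_{\{\nu^Tx=b\}}u=\frac1{2\pi}\int_\R\hat u(-\xi\nu)\,e^{-i\xi b}\d\xi .
\]
Using the evenness of $\mu$ in the first line and Parseval's identity in the second, we obtain
\begin{align*}
\int f_\mu\,\Delta u\d x&=\frac1\pi\int_0^\infty\!\!\int\hat u(-\xi\nu)\,e^{-i\xi b}\d\mu_{(\nu,b)}\d\xi,\\
\int f\,\Delta u\d x&=-\frac{k_d}\pi\int_0^\infty\xi^{d+1}\avint_{S^{d-1}}\hat u(-\xi\nu)\,\hat f(\xi\nu)\d\nu\d\xi .
\end{align*}
If $f=f_\mu$, we choose $\hat u(-\xi\nu)=\chi(\xi)\varphi(\nu)$ with $\chi\in C_c^\infty(0,\infty)$ and smooth $\varphi$. This gives \eqref{eq fourier}, which extends to $\xi=0$ and to continuous $\varphi$ by continuity. As $\mu_\varphi$ is real, \eqref{eq fourier} determines it. Hence the even representing measure is unique, and its norm is $[f]_\B$.

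Finally, \eqref{eq cauchy} follows from \eqref{eq fourier} and the identities
\begin{equation}\label{eq laplace}
\Ca\lambda(z)=-i\int_0^\infty e^{i\xi z}\,\hat\lambda(\xi)\d\xi,\qquad\int_0^\infty\xi^{d+1}e^{i\xi z}\d\xi=\frac{(d+1)!\;i^{d+2}}{z^{d+2}},\qquad \im z>0 .
\end{equation}

{\bf Second claim.} By \eqref{eq laplace} and the injectivity of the Laplace transform, $\hat\lambda(\xi)=-k_d\,\xi^{d+1}\hat f(\xi\nu)$ for all $\xi>0$ and $\nu\in S^{d-1}$. For $\mu=\mathrm d\nu\otimes\lambda$, it follows that $\int f_\mu\,\Delta u\d x=\int f\,\Delta u\d x$ for all Schwartz functions $u$. Thus $f-f_\mu$ is harmonic and radial, hence constant, and it vanishes at the origin.
\end{proof}

\end{document}
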